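# METRIC REGULARITY AND BORDER COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularity modulus is the condition number of a generalized equation, and condition numbers are often said to cost as much as solutions. We compare the two in nonuniform real arithmetic, for finite-dimensional problems described by formulas of polynomial size with boundedly many quantifier alternations. Among families of polynomials of polynomially bounded degree, the solutions of nonsingular polynomial equations of polynomial size form Valiant's class VP. We prove that the regularity moduli, and likewise the radii of regularity, form exactly the closure of VP, up to additive constants. The main step bounds the border complexity of the Taylor polynomials of the squared distance to any set with such a description. This extends Bürgisser's theorem on checking the values of a polynomial from deterministic tests to the whole real polynomial hierarchy. We also prove a converse: for graphs of these families, the nonuniform hierarchy collapses to one block of universal quantifiers.

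**Key words:** metric regularity, condition number, distance function, border complexity, real polynomial hierarchy, semiconcavity, exact penalty.

**AMS 2020 Subject Classification:** Primary: 49J53, 68Q15; Secondary: 14P10, 90C31.

## 1 Introduction

Consider a square system of polynomial equations $G(x,z)=0$, with data $x$ and unknown $z$, near a solution at which $\nabla_zG$ is invertible. Newton's method with a frozen Jacobian gains one order of the Taylor expansion of the solution $z(x)$ for each evaluation of $G$. Locally, then, the solution is not much more complex than the equation. Its conditioning is governed by the norm of the inverse Jacobian. Once inequalities or inner optimization problems appear, there may be no Jacobian, and the complexity of the conditioning is much less clear.

The appropriate measure of conditioning comes from metric regularity. For a mapping $F:\mathbb R^k\rightrightarrows\mathbb R^m$ with $0\in F(0)$, the *regularity modulus* $\operatorname{reg}F(0|0)$ is the infimum of the constants $\kappa>0$ for which

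$$\operatorname{dist}(u,F^{-1}(v))\le\kappa\operatorname{dist}(v,F(u))\quad\text{for all small }(u,v). \tag{1.1}$$

The *radius of regularity* $\operatorname{rad}F(0|0)$ is the infimum of the Lipschitz moduli at $0$ of the functions $g$ with $g(0)=0$ and $\operatorname{reg}(F+g)(0|0)=\infty$.

**Theorem 1.1.** (radius theorem, [10]) *If $F$ has closed graph, then $\operatorname{rad}F(0|0)=1/\operatorname{reg}F(0|0)$.*

Dontchev and Lewis [9, Section 2] used this result to study the modulus as the reciprocal of a distance function. They showed that its sensitivity to Lipschitz perturbations equals its square. They regarded the identity as an instance of a principle of numerical analysis, for which they refer to Demmel [7], that a condition number is at least as hard to compute as a solution.

In this paper we determine how complex a regularity modulus can be. We need a measure of complexity for functions and a measure of size for problems.

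A *program* is a finite sequence of steps, each forming either an affine combination of earlier values, with arbitrary real coefficients, or the product of two earlier values. Its *length* is the number of non-affine steps. For a polynomial $f$, let $\operatorname{cx}f$ be the least length of a program computing $f$. The *border complexity* $\operatorname{bcx}f$ is the least $r$ such that $f$ is a coefficientwise limit of polynomials $p$ with $\deg p\le\deg f$ and $\operatorname{cx}p\le r$.

There is a local version for a map $g$ of class $C^d$ near a point $x$. We write $\operatorname{cx}_dg(x)$ for the least $r$ such that the degree-$d$ Taylor polynomial of $g(x+\cdot)$ at $0$ is a limit of degree-$d$ Taylor polynomials at $0$ of maps computed by programs of length at most $r$.

A *p-family* is a sequence of polynomials $f_n$ whose degrees and numbers of variables are polynomially bounded in $n$. It belongs to Valiant's class $\mathrm{VP}$ if $\operatorname{cx}f_n$ is polynomially bounded, and to the closure $\overline{\mathrm{VP}}$ if $\operatorname{bcx}f_n$ is. Counting affine steps, or allowing complex approximations, gives the same classes of real families. Whether $\mathrm{VP}=\overline{\mathrm{VP}}$ is a basic question of algebraic complexity, and the permanent is conjectured to lie outside both classes [3, 5].

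Our opening observation now takes the following classical form (compare [15, 21]). We include its short proof in Section 2.

**Proposition 1.2.** (complexity of nonsingular solutions) *A p-family $(f_n)$ is in $\mathrm{VP}$ if and only if $f_n$ is, near $0$, a coordinate of the implicit function $z(x)$ of a system $G_n(x,z)=0$, where $\nabla_zG_n(0,z(0))$ is invertible and $G_n$ has polynomially many variables and a program of polynomial length.*

To measure problems, fix an o-minimal structure on the real field [11], and call its sets and functions *definable*. The reader may take "definable" to mean semialgebraic; a larger structure admits the exponential. An *extended program* may also apply a definable $C^\infty$ function $\mathbb R\to\mathbb R$ in one step. A *description* of a set $S$ is a formula

$$S=\{x:\ Q_1w_1\cdots Q_kw_k\quad \operatorname{sign}p(x,w_1,\dots,w_k)\in\Sigma\}. \tag{1.2}$$

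Here each $Q_i$ is $\exists$ or $\forall$, each $w_i$ is a real vector, $p=(p_1,\dots,p_m)$ is computed by an extended program, and $\Sigma$ is any subset of $\{-1,0,1\}^m$. The description has *size* $L\ge2$ if the number of scalar variables, the number $m$ and the length of the program are at most $L$. It has *depth* $q$ if at most $q$ of the $Q_i$ are universal. Nothing is charged for $\Sigma$, so arbitrary combinatorial constraints on the signs are allowed.

Passing to prenex form gives the following rule. A fixed first-order definition applied to a set of size $L$ and depth $q$ produces a set of size $O(L)$ and depth $O(q+1)$. This covers closures, boundaries, graphs of optimal value functions, and the definition (1.1). Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between statements.

The closest earlier result concerns tests without quantifiers.

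**Theorem 1.3.** (checking a value, [3, Corollary 1.5]) *If $f$ is a polynomial of degree $d$ and an algebraic computation tree decides $y=f(x)$ with $L$ operations and tests, then $\operatorname{bcx}f$ is bounded by a polynomial in $d$ and $L$.*

Bürgisser derives this from a theorem on factors, which builds on work of Kaltofen [15]; he notes that Lickteig had found a central step earlier. The proof starts from a nonzero multiple of $y-f(x)$ that the tree computes. A quantified formula need not compute any such multiple, and the regularity modulus is defined by several alternations.

In linear algebra, Demmel, Diament and Malajovich [8] related condition estimation to testing whether a matrix product vanishes. Chen [6] recently showed that deterministic verification of real matrix products has the exponent of matrix multiplication.

Our first theorem allows any number of alternations.

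**Theorem 1.4.** (quantifiers and border complexity) *Let $S\subset\mathbb R^N$ have a description of size $L$ and depth $q$.*

(i) *Let $d\ge2$. If the closure of $S$ coincides near $(\bar x,s(\bar x))$ with the graph of a $C^{d+1}$ map $s$, then*
$$\operatorname{cx}_ds(\bar x)\le d\,(Cd^2L)^{2q+1}.$$

(ii) *If $\Delta$ is an irreducible real polynomial of degree $\delta$ whose zero set meets the boundary of $S$ in a set of dimension $N-1$, then*
$$\operatorname{bcx}\Delta\le(\delta L)^{C(q+1)}.$$

By a *system* of size $L$ and depth $q$ we mean a family of mappings $F_x$, $x\in\mathbb R^N$, with closed graphs containing $(0,0)$, such that $\{(x,u,v):v\in F_x(u)\}$ has a description of that size and depth. Our second theorem shows that border complexity is exactly the right measure for their moduli. The normalization $f_n(0)>0$ can always be arranged by adding a constant.

**Theorem 1.5.** (complexity of the regularity modulus) *For a p-family $(f_n)$ with $f_n(0)>0$, the following are equivalent.*

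(a) *$(f_n)\in\overline{\mathrm{VP}}$.*

(b) *For every $x$, the number $f_n(x)$ is the infimum of a linear function of $z$ subject to quadratic inequalities in $(x,z)$, with polynomially many variables and constraints.*

(c) *There are systems of polynomial size and bounded depth with $\operatorname{reg}F_{n,x}(0|0)=f_n(x)$ for all $x$ near $0$.*

(d) *There are such systems with $\operatorname{rad}F_{n,x}(0|0)=f_n(x)$ for all $x$ near $0$.*

(e) *Near $(0,f_n(0))$, the graph of $f_n$ coincides with a set having a description of polynomial size and bounded depth.*

*In (c) and (d), the systems can be given by polynomial inequalities without quantifiers, with equality holding wherever $f_n(x)>0$.*

Thus, for p-families, moduli are at least as complex as nonsingular solutions, and they are no more complex exactly when $\mathrm{VP}=\overline{\mathrm{VP}}$. We do not decide that equality. The comparison is between classes of problems: a particular problem, such as a linear system with an orthogonal matrix, can have a trivial modulus. Our bounds assert that programs with real constants exist. They give no method for finding those programs and say nothing about bit complexity.

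In Section 2 we bound the complexity of distance functions. Section 3 proves Theorem 1.4 and applies it to moduli that need not be polynomials. Section 4 gives the converse construction and proves Theorem 1.5.

## 2 Complexity of the distance function

We shall write the distance to a set as a limit of optimal values and then solve the optimality conditions by iteration. The difficulty is that an inner maximum has kinks, and an outer minimum tends to lie on them. Interior minimizers of semiconcave functions avoid kinks. We therefore keep all functions semiconcave, using Carathéodory's theorem to pass through each negation.

Fix $d\ge2$. We use the following standard facts [11, Section 4].

- First-order formulas preserve definability, and definable families of nonempty sets have definable selections.
- Definable sets and functions admit $C^{d+1}$ cell decompositions. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
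- Dimension does not increase under definable maps and is additive along fibers. For nonempty definable $A$, the frontier $(\operatorname{cl}A)\setminus A$ has smaller dimension than $A$.
- A definable subset of $\mathbb R^N$ with empty interior is nowhere dense and has dimension less than $N$.

We first collect some familiar rules. Part (ii) uses the iteration of Graves, and part (iii) is the argument of Baur and Strassen [1].

**Lemma 2.1.** (calculus of complexity)

(i) *The bound $\operatorname{cx}_d\le r$ persists under limits of Taylor polynomials. The quantity $\operatorname{cx}_d$ is subadditive under composition and under forming pairs of maps. It is $0$ for affine maps, at most $1$ for the product of two numbers, and at most $d-1$ for a function of one variable.*

(ii) *If $\nabla g(x)$ is invertible, the local inverse satisfies $\operatorname{cx}_dg^{-1}(g(x))\le(d-1)\operatorname{cx}_dg(x)$.*

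(iii) *If a scalar function $p$ is computed by an extended program of length $k$, then $\operatorname{cx}_d(p,\nabla p)\le2dk$ everywhere. It suffices that each function of one variable in the program be $C^{d+1}$ near its argument.*

(iv) *If $\operatorname{cx}_dg(x)\le r$, then the list of homogeneous parts of the degree-$d$ Taylor polynomial of $g$ at $x$ is a limit of polynomial maps of degree at most $d$ with programs of length at most $d^2r$. In particular, $\operatorname{bcx}f\le d^2\operatorname{cx}_df(x)$ for every polynomial $f$ of degree at most $d$.*

**Proof.** (i) The first assertion follows from the definition. Programs can be juxtaposed and composed, after a free translation of the inner output. The Taylor coefficients of a composition depend continuously on those of its factors. For a function of one variable, compute $h^2,\dots,h^d$.

(ii) Translate so that $x=0$ and $g(0)=0$. Put $J=\nabla g(0)$ and $u=g^{-1}$, and define

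$$u_1(y)=J^{-1}y,\qquad u_{j+1}(y)=u_j(y)+J^{-1}\big(y-g(u_j(y))\big).$$

Then $u_1-u=O(\|y\|^2)$. Since $\nabla g$ is Lipschitz near $0$, we also have $u_{j+1}-u=O(\|y\|\,\|u_j-u\|)$, with constants here depending on $g$. Thus $u_d$ and $u$ have the same Taylor polynomial of degree $d$, and $u_d$ uses $d-1$ evaluations of $g$.

(iii) Traverse the program backwards, computing the derivative of the output with respect to each intermediate value. An affine step requires only affine operations. A product requires two more products. A step applying $\varphi$ requires $\varphi'$ and one product. By (i), each non-affine step costs at most $\max\{3,2d-1\}\le 2d$ in total.

(iv) In each approximating program, store the homogeneous parts of degrees $1,\dots,d$ of every value. The constant parts are fixed numbers, so each product is replaced by at most $d^2$ products. For the last assertion, add the parts up to degree $\deg f$ and undo the translation. □

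**Proof of Proposition 1.2.** Given a program, introduce an unknown and an equation for each product and for the output. The resulting Jacobian is unit triangular.

Conversely, take $d=\max\{2,\deg f_n\}$ and apply the iteration in (ii) to $(x,z)\mapsto(x,G_n(x,z))$. This gives a program of polynomial length whose degree-$d$ Taylor polynomial is $f_n$. The construction in (iv) then computes $f_n$ exactly. □

Call a definable function $f$ on an open set *$r$-simple* if

$$\operatorname{cx}_d(f,\nabla f)(x)\le r$$

at every point near which $f$ is $C^{d+1}$. By Lemma 2.1(i), it suffices to check a dense set of such points. A minimum of finitely many $r$-simple functions is $r$-simple, since it agrees with one of them near each point of a dense set.

Piecewise affine functions are $0$-simple, so simplicity cannot survive arbitrary limits. It does survive limits within one definable family.

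**Lemma 2.2.** (definable limits) *Let $(x,\tau)\mapsto f_\tau(x)$ be definable on $O\times(0,\tau_0)$, with $O$ open. If each $f_\tau$ is $r$-simple and $f_\tau$ converges pointwise to a finite function $f$ as $\tau\downarrow0$, then $f$ is $r$-simple.*

**Proof.** The limit is definable. By cell decomposition, every ball in $O$ contains a ball $B$ such that $f$ is $C^{d+1}$ on $B$ and $f_\tau(x)$ is $C^{d+1}$ on $B\times(0,\tau_1)$, for some $\tau_1>0$.

Let $g(x,\tau)$ be an $x$-derivative of $f_\tau-f$ of order at most $d$, and suppose that $g\to0$ pointwise on $B$. The limit

$$\lambda(x)=\lim_{\tau\downarrow0}\partial_ig(x,\tau)\in[-\infty,\infty]$$

exists. Suppose $\lambda>0$ on a ball. That ball is covered by the relatively closed sets

$$\{x:\ \partial_ig(x,\tau)\ge1/k\text{ for all }0<\tau<1/k\},\qquad k\in\mathbb N,\ k>1/\tau_1.$$

By Baire's theorem one of them has interior. Hence, for some $x$ and $\eta>0$, we have $g(x+\eta e_i,\tau)-g(x,\tau)\ge\eta/k$ for all small $\tau$. This contradicts $g\to0$.

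The same argument applies to $\lambda<0$. The definable set $\{\lambda\ne0\}$ is therefore nowhere dense, and $\partial_ig\to0$ on a smaller ball.

After finitely many repetitions, all derivatives of $f_\tau$ of order at most $d+1$ converge to those of $f$ on some ball. Lemma 2.1(i) gives the required bound there, and hence on a dense set. □

Call $f:\mathbb R^N\to\mathbb R$ *semiconcave* if on each compact convex set $f-c\|\cdot\|^2$ is concave for some $c$. These are the upper-$C^2$ functions of [19, Chapter 10]. They are locally Lipschitz and are locally infima of quadratics with bounded coefficients. The class contains the $C^2$ functions and is preserved by sums, finite minima, and multiplication by nonnegative $C^2$ functions.

The tilting argument in the next proof is a definable analogue of Jensen's lemma [14].

**Lemma 2.3.** (minimization) *Let $\Phi:\mathbb R^N\times\mathbb R^M\to\mathbb R$ be semiconcave and $r$-simple, and let $K\subset\mathbb R^M$ be a nonempty compact box. Then $f(x)=\min_{w\in K}\Phi(x,w)$ is semiconcave and $d(r+M)$-simple.*

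**Proof.** Semiconcavity follows because an infimum of concave functions is concave. For the other assertion, fix an open ball $B\subset\mathbb R^N$ and put

$$\Psi(x,w)=\Phi(x,w)+\rho\operatorname{dist}(w,K)^2,\qquad K'=\{w:\operatorname{dist}(w,K)\le1\}.$$

The squared distance to $K$ is semiconcave and is piecewise a sum of at most $M$ squares of affine functions. Thus $\Psi$ is semiconcave and $(r+M)$-simple. Define

$$f_{\rho,a}(x)=\min_{w\in K'}\{\Psi(x,w)-\langle a,w\rangle\},\qquad x\in B,\ \|a\|<1. \tag{2.1}$$

For large $\rho$, all minimizers are interior to $K'$. Moreover $f=\lim_{\rho\to\infty}\lim_{a\to0}f_{\rho,a}$ on $B$. By definable selection and Lemma 2.2, it suffices to fix a large $\rho$ and prove that $f_{\rho,a}$ is $d(r+M)$-simple for a dense definable set of $a$.

Let $E$ be the set of points near which $\Psi$ is not $C^{d+1}$. It is closed and definable, with $\dim E<N+M$. If $w$ is a minimizer in (2.1), then $\Psi(x,\cdot)$ is touched locally from below at $w$ by an affine function of slope $a$. By semiconcavity it is also touched from above by a quadratic. It is therefore differentiable at $w$, with gradient $a$.

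In particular, $a$ is determined by $(x,w)$. The pairs $(x,a)$ having a minimizer with $(x,w)\in E$ thus form a definable image of a subset of $E$, which has dimension less than $N+M$.

Off $E$, consider the map

$$H(x,w)=(x,\nabla_w\Psi(x,w)).$$

By Sard's theorem its critical values also form a set of dimension less than $N+M$. Let $Z$ be the union of these two exceptional sets. For a dense definable set of $a$, the section $Z_a=\{x:(x,a)\in Z\}$ is nowhere dense.

Fix such an $a$ and a definable selection $w(x)$ of minimizers. On a dense open subset of $B$, we have $x\notin Z_a$ and $w$ is continuous. There $(x,w(x))=H^{-1}(x,a)$ for a local $C^d$ inverse of $H$. Lemma 2.1(ii) gives $\operatorname{cx}_dw(x)\le(d-1)(r+M)$. Finally,

$$f_{\rho,a}(x)=\Psi(x,w(x))-\langle a,w(x)\rangle,\qquad \nabla f_{\rho,a}(x)=\nabla_x\Psi(x,w(x)).$$

One more evaluation of $(\Psi,\nabla\Psi)$ gives the bound $d(r+M)$. □

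Call a definable function $f:\mathbb R^N\to\mathbb R$ *$r$-approximable* if there is one definable family of semiconcave $r$-simple functions whose members approximate $f$ arbitrarily well, uniformly on any given compact set. Such an $f$ is continuous. It is also $r$-simple: select definably a member within $\tau$ of $f$ on the ball of radius $1/\tau$, and apply Lemma 2.2.

The next step uses a smoothed proximal hull, in the tradition of Lasry and Lions [16] (see also [19, Chapter 1]). What matters here is that this hull is a *minimum* over $N+1$ copies of the original function.

**Lemma 2.4.** (change of sign) *If $f:\mathbb R^N\to\mathbb R$ is $r$-approximable, then $-f$ is $O(dNr+d^2N^2)$-approximable.*

**Proof.** Let $\gamma$ belong to an approximating family for $f$. For $R,c,\rho>0$, put $K=[-R,R]^N$ and

$$h(x)=\min\Big\{\sum_{i=0}^N\lambda_i\Big(\gamma(y_i)+\frac c2\|y_i\|^2\Big)+\frac\rho2\Big\|x-\sum_{i=0}^N\lambda_iy_i\Big\|^2\Big\}, \tag{2.2}$$

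where $y_i\in K$ and $\lambda$ ranges over the unit simplex. By Carathéodory's theorem for functions [19, Proposition 2.31], $h$ is the infimal convolution of $\frac\rho2\|\cdot\|^2$ with the convex hull of $\gamma+\frac c2\|\cdot\|^2$ on $K$. Hence $h$ is convex, and

$$\tilde\gamma=\tfrac c2\|\cdot\|^2-h$$

is semiconcave.

To bound its complexity, substitute

$$\lambda_0=\Big(\frac{1-\|t\|^2}{1+\|t\|^2}\Big)^2,\qquad\lambda_i=\Big(\frac{2t_i}{1+\|t\|^2}\Big)^2\quad(1\le i\le N).$$

These functions are smooth and nonnegative on $\mathbb R^N$, with sum $1$. They map $[0,1]^N$ onto the simplex, as the choice $t_i=\sqrt{\lambda_i}/(1+\sqrt{\lambda_0})$ shows. The objective in (2.2) is now semiconcave in $(x,t,y)$.

It is computed from its variables and the $N+1$ values $\gamma(y_i)$ in $O(N^2)$ non-affine steps. By Lemma 2.1(iii) and the chain rule, it is $((N+1)r+O(dN^2))$-simple. We minimize over a box of dimension $O(N^2)$, so Lemma 2.3 shows that $\tilde\gamma$ is $O(dNr+d^2N^2)$-simple.

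It remains to check the approximation. With $\bar y=\sum\lambda_iy_i$, the objective minus $\frac c2\|x\|^2$ equals

$$\sum_i\lambda_i\Big(\gamma(y_i)+\frac c2\|y_i-x\|^2\Big)+c\langle x,\bar y-x\rangle+\frac\rho2\|\bar y-x\|^2.$$

Let $\ell$ be a Lipschitz constant of $\gamma$ on $K$. Completing squares for the lower bound, and taking all $y_i=x$ for the upper bound, we obtain

$$\gamma(x)-\frac{\ell^2}{2c}-\frac{c^2\|x\|^2}{2\rho}\le-\tilde\gamma(x)\le\gamma(x)\qquad(x\in K).$$

Choosing $R$, $\gamma$, $c$ and $\rho$ in this order makes $\tilde\gamma$ as close to $-f$ as we wish on any compact set. The functions $\tilde\gamma$ form one definable family. □

We say that a function $g\ge0$ *presents* a set $S$ if

$$S=\{x:\ g(x,w)=0\text{ for some }w\}.$$

To take complements we must deal with the unbounded range of $w$. Growth inequalities are used for a related purpose by Schaefer and Štefankovič [20].

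**Lemma 2.5.** (complements) *Suppose $S\subset\mathbb R^N$ is presented by an $r$-approximable function $g$ of $\nu$ variables in total, where $r\ge d\nu$. Then $\mathbb R^N\setminus S$ is presented by an $O(d^2\nu r)$-approximable function of $N+1$ variables.*

**Proof.** Put $A=\mathbb R^N\setminus S$. If $A$ is empty, use the constant $1$. Otherwise $A$ is a finite union of cells, each definably homeomorphic to a Euclidean space. It is therefore the union of an increasing definable family of compact sets $A_t$. For large $t$, the function

$$m(t)=\max\{1/g(x,w):\ x\in A_t,\ \|w\|^2\le t\}$$

is finite, definable and $C^{d+1}$. For a large fixed $t_0$, set

$$\psi(t)=\frac1{t+t_0+m(t+t_0)}\qquad(t>-1).$$

This function is positive and $C^{d+1}$, and tends to $0$ at infinity. For each $x\in A$ we have $\psi(\|w\|^2)\le g(x,w)$ for all large $w$. Consequently $\psi(\|w\|^2)/g(x,w)$ is bounded in $w$. It follows that

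$$h(x,s)=\sup_w\max\{0,\ \psi(\|w\|^2)-s^2g(x,w)\}$$

vanishes for some $s\in\mathbb R$ exactly when $x\in A$. Thus $h$ presents $A$.

Because $g\ge0$, restricting the supremum to $\|w\|_\infty\le R$ changes $h$ by at most $\sup_{t\ge R^2}\psi(t)$. Hence $-h$ is approximated on compact sets by the definable family

$$\min\Big\{0,\ \min_{\|w\|_\infty\le R}\big(s^2\gamma(x,w)-\psi(\|w\|^2)\big)\Big\},$$

where $R>0$ and $\gamma$ ranges over an approximating family for $g$. The innermost function is semiconcave and $(r+O(d\nu))$-simple. By Lemma 2.3, $-h$ is $O(dr)$-approximable. Now apply Lemma 2.4. □

We can now prove the main result of the section.

**Theorem 2.6.** (complexity of the distance function) *If a nonempty set $S$ has a description of size $L$ and depth $q$, then $\frac12\operatorname{dist}(\cdot,S)^2$ is $(Cd^2L)^{2q+1}$-simple.*

**Proof.** Write $z$ for all the variables in (1.2). The quantifier-free set $\{z:\operatorname{sign}p(z)\in\Sigma\}$ is presented by

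$$g_0(z,t)=\min_{\sigma\in\Sigma}\Big\{\sum_{\sigma_i=0}p_i(z)^2+\sum_{\sigma_i\ne0}\big(t_i^2p_i(z)-\sigma_i\big)^2\Big\}.$$

Each function in this minimum is smooth and has an extended program of length at most $4L$. Thus $g_0$ is semiconcave and $8dL$-simple, and it has at most $2L$ variables.

Process the quantifiers from the inside out. An existential quantifier leaves the presenting function unchanged. A universal quantifier consists of a complement, a projection and another complement. The number of variables never exceeds $2L$. After at most $2q$ applications of Lemma 2.5, we obtain an $r$-approximable function $g$ presenting $S$, with

$$r=8dL\,(Cd^2L)^{2q}.$$

For $R,\rho>0$, put

$$\phi_{R,\rho}(x)=\min_{\|(y,w)\|_\infty\le R}\Big\{\frac12\|x-y\|^2+\rho g(y,w)\Big\}.$$

Replacing $g$ by its approximants and using Lemma 2.3 shows that $\phi_{R,\rho}$ is $d(r+3L)$-approximable. In particular it is $d(r+3L)$-simple.

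For large $R$, let $S_R$ be the nonempty projection of the zeros of $g$ in this cube. By compactness, $\phi_{R,\rho}\to\frac12\operatorname{dist}(\cdot,S_R)^2$ as $\rho\to\infty$. The sets $S_R$ increase to $S$. Two applications of Lemma 2.2 finish the proof. □

## 3 Sensitivity to all orders

We pass from distance functions to maps by projecting onto a graph.

**Lemma 3.1.** (recovering a map) *Suppose $\frac12\operatorname{dist}(\cdot,S)^2$ is $r$-simple and $\operatorname{cl}S$ coincides near $(\bar x,s(\bar x))$ with the graph of a $C^{d+1}$ map $s$. Then $\operatorname{cx}_ds(\bar x)\le dr$.*

**Proof.** Near this point the projection $P$ onto $\operatorname{cl}S$ is single-valued and $C^d$. Its derivative at the point is the orthogonal projection onto the tangent space [17]. The gradient of $\frac12\operatorname{dist}(\cdot,S)^2$ is $I-P$, so $\operatorname{cx}_dP\le r$ there. Write

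$$P\big(x,\ s(\bar x)+\nabla s(\bar x)(x-\bar x)\big)=(\alpha(x),\beta(x)).$$

Then $\alpha(\bar x)=\bar x$, $\nabla\alpha(\bar x)=I$ and $s=\beta\circ\alpha^{-1}$ locally. Lemma 2.1 gives the bound $r+(d-1)r$. □

**Proof of Theorem 1.4.** Part (i) follows from Theorem 2.6 and Lemma 3.1. For (ii) we recover a polynomial from one of its power series roots, following Kaltofen [15] and Bürgisser [3, Section 3.3]. We may assume $\delta\ge2$, and then $N\ge2$.

Let $\partial S$ denote the boundary of $S$, let $V=\{\Delta=0\}$, and put $A=V\cap\partial S$. Both $V$ and $\partial S$ have dimension $N-1$. The frontiers of $V\setminus A$ and $\partial S\setminus A$ have smaller dimension. So does $\{\Delta=0,\nabla\Delta=0\}$, because $\Delta$ is irreducible. Hence there is a point of $A$ at which $\nabla\Delta\ne0$ and near which $\partial S=V$.

Choose affine coordinates $(x,y)\in\mathbb R^{N-1}\times\mathbb R$ centered there, with a generic $y$-axis. After scaling, $\Delta$ is monic of degree $\delta$ in $y$, and $\partial_y\Delta(0,0)\ne0$. Thus $\partial S$ is locally the graph of an analytic function $s=\sum_{k\ge1}s_k$, with $s_k$ homogeneous of degree $k$. Put $D=\delta^2$. Since $\partial S$ has size $O(L)$ and depth $O(q+1)$, part (i) gives

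$$r:=\operatorname{cx}_Ds(0)\le(\delta L)^{C(q+1)}.$$

Write

$$\Delta(tx,y)=y^\delta+\sum_{i+j\le\delta,\ j<\delta}c_{ij}(x)\,t^iy^j.$$

The substitution $x\mapsto tx$ is an automorphism of $\mathbb R[x,y,t,t^{-1}]$, and $t$ does not divide $\Delta(tx,y)$. This polynomial is therefore irreducible in $\mathbb R[x,t,y]$ and, by Gauss's lemma, in $\mathbb R(x)[t,y]$. Its coefficients solve the linear system over $\mathbb R(x)$ expressed by

$$s(tx)^\delta+\sum c_{ij}\,t^is(tx)^j\equiv0\pmod{t^{D+1}}. \tag{3.1}$$

The solution is unique. Otherwise the difference of two solutions would give a nonzero $Q(t,y)$, of total degree at most $\delta$ and of degree less than $\delta$ in $y$, with $Q(t,s(tx))\equiv0\pmod{t^{D+1}}$. The resultant in $y$ of $Q$ and $\Delta(tx,y)$ is a nonzero polynomial in $t$ of degree at most $D$, and it lies in the ideal they generate. Substituting $y=s(tx)$ shows that it is divisible by $t^{D+1}$, a contradiction.

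The system (3.1) has $O(\delta^2)$ equations and unknowns. Forming it and applying Gaussian elimination expresses $\Delta(x,y)$ through $\delta^{O(1)}$ arithmetic operations on $s_1(x),\dots,s_D(x)$ and $y$. The expression is valid near any point at which no pivot vanishes.

By Lemma 2.1(iv), the map $(s_1,\dots,s_D)$ has $\operatorname{cx}_\delta\le D^2r$ at every point. Each division adds at most $\delta$. Using Lemma 2.1(iv) once more,

$$\operatorname{bcx}\Delta\le\delta^2\big(D^2r+\delta^{O(1)}\big)\le(\delta L)^{C(q+1)}.\qquad\square$$

The identity of Dontchev and Lewis concerns first-order sensitivity under unrestricted Lipschitz perturbations. The next result bounds the complexity of sensitivities of every order, under the perturbations prescribed by a system.

**Corollary 3.2.** (conditioning to all orders) *Consider a system of size $L$ and depth $q$. Let $\phi(x)$ be $\operatorname{reg}F_x(0|0)$, or $\operatorname{rad}F_x(0|0)$, or the calmness or Lipschitz modulus at $x$ of the function $x\mapsto\operatorname{reg}F_x(0|0)$.*

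(i) *If $d\ge2$ and $\phi$ is finite and $C^{d+1}$ near $x$, then $\operatorname{cx}_d\phi(x)\le(dL)^{C(q+1)}$.*

(ii) *If $\Delta$ is irreducible of degree $\delta$ and $\Delta(x,\phi(x))=0$ on a nonempty open set, then $\operatorname{bcx}\Delta\le(\delta L)^{C(q+1)}$.*

(iii) *The bound in (ii) also holds for each irreducible polynomial of degree $\delta$ vanishing on a hypersurface in the boundary of the ill-posed set $\{x:\operatorname{reg}F_x(0|0)=\infty\}$.*

**Proof.** The graph of $\phi$ and the ill-posed set are obtained from the system by fixed first-order definitions; for the radius, use Theorem 1.1. They have size $O(L)$ and depth $O(q+1)$, so Theorem 1.4 applies. □

For square linear systems the ill-posed set is the zero set of the determinant. The permanent, conjecturally, can never play this role. Below, $\mathrm{PH}_{\mathbb R}$ and $\mathrm{PAR}_{\mathbb R}$ denote the polynomial hierarchy and parallel polynomial time over the reals [2].

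**Corollary 3.3.** (the permanent) *Assume that the permanent family is not in $\overline{\mathrm{VP}}$. Then the sets $\{X\in\mathbb R^{n\times n}:\operatorname{per}X=0\}$ have no descriptions of polynomial size and bounded depth. In particular they are not the ill-posed sets of systems of polynomial size and bounded depth, and $\mathrm{PH}_{\mathbb R}\ne\mathrm{PAR}_{\mathbb R}$.*

**Proof.** The permanent is irreducible of degree $n$. Being affine in each entry, it has a real zero set of codimension one. Theorem 1.4(ii) gives the first assertion, and Corollary 3.2(iii) gives the second.

Every problem in $\mathrm{PH}_{\mathbb R}$ has descriptions of polynomial size and bounded depth, obtained by encoding the final computation with existential variables [2]. On the other hand, the $n!$ terms of the permanent can be summed in parallel polynomial time. □

At depth zero, Theorem 2.6 is linear in the size. This extends Chen's lower bound [6] to tests that are given a certificate.

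**Corollary 3.4.** (certifying a product) *Suppose an algebraic computation tree that may also guess real numbers takes at most $L$ steps, and has an accepting run exactly when three $n\times n$ input matrices satisfy $XY=Z$. Then $L+n^2\ge n^\omega/C$, where $\omega$ is the exponent of matrix multiplication.*

**Proof.** Each accepting path defines a set of size $O(L+n^2)$ and depth $0$. The distance to their union is a finite minimum. Theorem 2.6 and Lemma 3.1, with $d=2$, show that $(X,Y)\mapsto XY$ has $\operatorname{cx}_2=O(L+n^2)$ at the origin.

The quadratic parts of the outputs of a program of length $r$ are combinations of $r$ products of linear forms. Their bilinear parts in $(X,Y)$ therefore form a tensor of rank at most $2r$. Thus matrix multiplication has border rank $O(L+n^2)$. That border rank is at least $n^\omega$ [4, Chapters 15 and 20]. □

## 4 A representation theorem for the modulus

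Border complexity is defined by a limit of programs whose constants may diverge. We now replace that limit by an exact penalty. The required error bound comes from a dimension count of Heintz and Schnorr [13]. Related uses of test points for limits of programs appear in the work of Mulmuley [18] and of Forbes and Shpilka [12].

**Proposition 4.1.** (exact penalty) *Let $f$ be a polynomial in $N\ge1$ variables, of degree at most $d$, with $\operatorname{bcx}f\le r$. There are polynomials $\theta_1,\dots,\theta_m$ of degree at most two on $\mathbb R^N\times\mathbb R^M$, with $m$ and $M$ bounded by a fixed polynomial in $N,d,r$, such that*

$$f(x)=\inf\{z_1:\ \theta_j(x,z)\le0\text{ for }j=1,\dots,m\}\qquad\text{for all }x\in\mathbb R^N. \tag{4.1}$$

**Proof.** A program of length at most $r$ is specified by two affine forms for each product and one for the output. These have $k\le(2r+1)(N+r+1)$ coefficients, which we collect in a vector $a$. Let $U(a,x)$ be the degree-$d$ Taylor polynomial of the output at $x=0$. Tracking homogeneous parts in $x$ gives a program of length $O(d^2k)$ for $U$ as a polynomial in $(a,x)$. By assumption, $f$ is a limit of polynomials $U(a,\cdot)$.

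On the polynomials of degree at most $d$, use the norm

$$\|p\|_*=\sup_x\frac{|p(x)|}{(1+\|x\|^2)^d}.$$

Let $\mathcal K$ be the closure of the set of all $p/\|p\|_*$ with $p=U(a,\cdot)-f\ne0$. It is compact and semialgebraic, has dimension at most $k$, and does not contain $0$. The set

$$\{(p,h_0,\dots,h_k):\ p\in\mathcal K,\ p(h_0)=\dots=p(h_k)=0\}$$

has dimension at most $k+(k+1)(N-1)<(k+1)N$. We can therefore choose points $h_0,\dots,h_k\in\mathbb R^N$ such that no member of $\mathcal K$ vanishes at all of them.

By compactness and homogeneity, there is a constant $\rho$ such that, for all $a$ and $x$,

$$|U(a,x)-f(x)|\le E(a,x):=\rho(1+\|x\|^2)^d\sum_{i=0}^k|U(a,h_i)-f(h_i)|.$$

Thus $U+E\ge f$. Along a sequence with $U(a,\cdot)\to f$, we have $U(a,x)+E(a,x)\to f(x)$. Hence

$$f(x)=\inf_a\{U(a,x)+E(a,x)\}.$$

Replace each absolute value by a variable $t_i\ge\pm(U(a,h_i)-f(h_i))$. Introduce a variable and a quadratic equation for each multiplication, and require $z_1$ to be at least the objective. Writing each equation as two inequalities gives (4.1). □

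The infimum in (4.1) need not be attained. A regularity modulus can nevertheless detect it, because homogenization brings every feasible point arbitrarily close to the origin.

**Lemma 4.2.** (optimal values as moduli) *Let $\Omega_x=\{z\in\mathbb R^M:\theta_j(x,z)\le0\text{ for all }j\}$, where the $\theta_j$ have degree at most two, and let $\alpha,\beta$ be affine functions of $z$. Define $F_x:\mathbb R\times\mathbb R^M\times\mathbb R\rightrightarrows\mathbb R$ by letting $y\in F_x(s,b,u)$ when*

$$s^4\theta_j(x,b/s)\le0\ \text{ for all }j,\qquad s^2\big(\alpha(b/s)y-\beta(b/s)u\big)=0, \tag{4.2}$$

*with the left sides read as polynomials. Suppose that $\alpha\ge0$ and $\beta>0$ on $\Omega_x$, and that $\kappa=\sup_{\Omega_x}\alpha/\beta$ lies in $(0,\infty)$. Then $\operatorname{reg}F_x(0|0)=\kappa$.*

**Proof.** The graph is closed. All the polynomials in (4.2) vanish when $s=0$, so $F_x(0,b,u)=\mathbb R$.

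Inequality (1.1) is trivial at a point where $F_x$ is empty or equals $\mathbb R$. At any other point we have $s\ne0$, $z=b/s\in\Omega_x$ and $\alpha(z)>0$, and then

$$F_x(s,b,u)=\{\beta(z)u/\alpha(z)\}.$$

Changing $u$ to $\alpha(z)y/\beta(z)$ produces a point of $F_x^{-1}(y)$ at distance

$$\frac{\alpha(z)}{\beta(z)}\operatorname{dist}(y,F_x(s,b,u)).$$

Therefore $\operatorname{reg}F_x(0|0)\le\kappa$.

Conversely, fix $z\in\Omega_x$ with $\alpha(z)>0$. For a small $s\ne0$, put $\xi=(s,sz,0)$, so that $F_x(\xi)=\{0\}$. As $y\to0$, the points $(s',b',u')$ of $F_x^{-1}(y)$ nearest to $\xi$ converge to $\xi$, by the bound just proved. Eventually $s'\ne0$, and

$$\operatorname{dist}(\xi,F_x^{-1}(y))\ge|u'|=\frac{\alpha(b'/s')}{\beta(b'/s')}\,|y|=\Big(\frac{\alpha(z)}{\beta(z)}+o(1)\Big)|y|.$$

Since $s$ can be arbitrarily small, the modulus is at least $\alpha(z)/\beta(z)$. Now take the supremum over $z$. □

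**Proof of Theorem 1.5.** Proposition 4.1 shows that (a) implies (b).

To obtain (d) from (a), use the constraints of (4.1) in Lemma 4.2, with $\alpha=1$ and $\beta=z_1$. Wherever $f_n(x)>0$, the modulus is $1/f_n(x)$. By Theorem 1.1 the radius is $f_n(x)$.

To obtain (c), apply Proposition 4.1 to $-f_n$ and change the sign of $z_1$. This expresses $f_n(x)$ as a supremum of $z_1$. Add the constraint $z_1\ge0$, and take $\alpha=z_1$ and $\beta=1$. The modulus is then $f_n(x)$ wherever that number is positive. Both systems consist of polynomially many inequalities of degree at most six, in polynomially many variables.

Each of (b), (c) and (d) implies (e), since the graphs of the optimal value, the modulus and its reciprocal are given by fixed first-order definitions.

Finally, assume (e) and put $d=\max\{2,\deg f_n\}$. Theorem 1.4(i) and Lemma 2.1(iv) give

$$\operatorname{bcx}f_n\le d^3(Cd^2L)^{2q+1}. \tag{4.3}$$

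Here $d$ and $L$ are polynomially bounded and $q$ is bounded, so (a) follows. □

The two halves of the proof together eliminate both alternation and transcendental functions.

**Corollary 4.3.** (collapse of alternation) *Let $f$ be a polynomial of degree at most $d$, where $d\ge2$. Suppose that its graph coincides, near one of its points, with a set having a description of size $L$ and depth $q$. Then the entire graph has a description of size $(dL)^{C(q+1)}$ using only universal quantifiers and polynomials of degree at most two.*

**Proof.** The bound (4.3) applies to $f$ and to $-f$. By Proposition 4.1, there are sets $\Omega_x$ and $\Omega_x'$, defined by quadratic inequalities of the stated size, with

$$f(x)=\inf_{z\in\Omega_x}z_1=\sup_{z'\in\Omega_x'}z_1'.$$

Thus $y=f(x)$ exactly when $z_1'\le y\le z_1$ for all $z\in\Omega_x$ and all $z'\in\Omega_x'$. □
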